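# On the Trapping of Smoothed Functional Algorithms at Degenerate Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract:** The smoothed functional algorithm with Gaussian perturbations and expanding truncations is studied near a critical point which is not a minimum although its Hessian is positive semidefinite. For step sizes $ak^{-\alpha}$ and smoothing parameters $bk^{-\gamma}$, convergence to such a point is shown to be governed by three length scales and one explicit polynomial. Under nondegeneracy conditions, it has positive probability if and only if the noise scale is negligible and the polynomial has a local minimum. The vanishing smoothing can both remove traps and create them. In dimension at least two, all saddles with a nondegenerate cubic term are avoided almost surely if and only if $\alpha\le5\gamma$ and $4\alpha\le3+2\gamma$.

*Keywords:* Stochastic approximation, Gaussian smoothing, expanding truncations, degenerate saddle point, avoidance of traps.

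## 1. INTRODUCTION

Smoothed functional (SF) algorithms, which go back to Katkovnik and Kulchitsky (1972), minimize a function $f:\mathbb R^d\to\mathbb R$ from noisy values by estimating the gradient of its convolution with a Gaussian density. Chen and Gao (2015) let the smoothing parameter tend to zero, added expanding truncations, and stated a strong consistency theorem for objectives with a single critical point. They also simulated the algorithm on $f(x)=(x^2-1)^3+1$, which has flat inflection points at $\pm1$ and is not covered by that theorem. This raises a question: for which step sizes and smoothing parameters is the algorithm certain to get past such a point?

Nonconvergence to a linearly unstable equilibrium is classical, see Pemantle (1990), Brandière and Duflo (1996), and Raimond and Tarrès (2023), who also treat repulsive equilibria. For gradient-free methods at strict saddles, see Mondal et al. (2022) and Ren et al. (2022). An inflection point is neither linearly unstable nor repulsive.

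For degenerate points, Pemantle (1991) determined when a touchpoint can be the limit of an urn process. The closest work is Karatapanis (2018), on scalar recursions with unbiased bounded noise, steps $k^{-\alpha}$ and drift $|x|^{n-1}$. He located the threshold at $\alpha=n/(2n-2)$, and settled the critical value for a diffusion model. Dudukalov et al. (2025) studied sticking times in one dimension for constant steps. In higher dimension, Achour et al. (2025) used a blow-up to give sufficient conditions for the deterministic gradient flow to avoid a non-strict saddle. These results involve no smoothing bias. At a degenerate point this bias can decide the outcome even though it tends to zero.

In this paper we obtain: 1) a necessary and sufficient condition for trapping, in any dimension and for a Hessian kernel of any size, together with the exact rate of approach; 2) a complete answer for critical points of finite order when $d=1$, including all boundary cases; 3) the exact set of exponents for which all nondegenerate cubic saddles are avoided.

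Section 2 describes the algorithm and the assumptions. The results are proved in Section 3 and applied to two examples in Section 4. Section 5 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\eta$ is a standard Gaussian vector in $\mathbb R^d$. For a function $g$ we write $g_\beta(x)=\mathrm E\,g(x+\beta\eta)$. The letter $C$ denotes a deterministic constant that may change from line to line.

## 2. SMOOTHED FUNCTIONAL ALGORITHMS NEAR A DEGENERATE SADDLE

### 2.1 Motivation

Suppose that $f$ varies like $\|x\|^n$ along the flat directions at a critical point. With step size $a_k$ and smoothing parameter $b_k$, three lengths compete.

- Gradient descent approaches the point at distance $(\sum_{i\le k}a_i)^{-1/(n-2)}$.
- Smoothing reshapes $f$ within distance $b_k$.
- The noise acts as a temperature $a_k/b_k^2$, and so dominates within distance $(a_k/b_k^2)^{1/n}$.

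We divide the iterate by the largest of these lengths. This extends the rescaling by the mean flow in Karatapanis (2018).

### 2.2 SF Gradient Algorithm with Expanding Truncations

Throughout, $f$ is $C^\infty$. Let $D_k(x,\eta)$ be either the one-sided difference $f(x+b_k\eta)-f(x)$ or the two-sided difference $\frac12(f(x+b_k\eta)-f(x-b_k\eta))$. It is observed with error $\epsilon_{k+1}$, which gives the gradient estimate

$$y_{k+1}=\frac{\eta_k}{b_k}\big(D_k(x_k,\eta_k)+\epsilon_{k+1}\big).\tag{1}$$

Fix arbitrary points $x_1,x^*$ and positive numbers $M_j\uparrow\infty$, and put $\sigma_1=0$. The algorithm is

$$(x_{k+1},\sigma_{k+1})=\begin{cases}(x_k-a_ky_{k+1},\ \sigma_k)&\text{if }\|x_k-a_ky_{k+1}\|\le M_{\sigma_k},\\(x^*,\ \sigma_k+1)&\text{otherwise.}\end{cases}\tag{2}$$

Let $\mathscr F_k$ be generated by $\{\eta_i,\epsilon_{i+1}:i<k\}$.

### 2.3 Assumptions

**A1.** $a_k=ak^{-\alpha}$ and $b_k=bk^{-\gamma}$, where $a,b,\gamma>0$ and $\gamma+\frac12<\alpha\le1$.

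**A2.** $\{\eta_k\}$ and $\{\epsilon_k\}$ are independent i.i.d. sequences. The $\eta_k$ are standard Gaussian. The $\epsilon_k$ have an everywhere positive density and finite moments of all orders.

**A3.** At the point $\bar x$,

$$f(\bar x+x)=f(\bar x)+\tfrac12x^THx+\Phi(x)+O(\|x\|^{n+1}),$$

where $H\succeq0$ has kernel $N\ne\{0\}$ and $\Phi$ is a homogeneous polynomial of degree $n\ge3$. The restriction $Q=\Phi|_N$ takes a negative value and has no critical point other than $0$.

The inequalities on $\alpha$ in A1 say that $\sum a_k=\infty$ and $\sum a_k^2/b_k^2<\infty$. Under A3, $\bar x$ is not a local minimizer.

The three lengths of Section 2.1 have exponents

$$\rho_1=\frac{1-\alpha}{n-2},\qquad\rho_2=\gamma,\qquad\rho_3=\frac{\alpha-2\gamma}{n}>0.\tag{3}$$

Let $\rho$ be their minimum. Put $L_k=k^{-\rho}$ if $\alpha<1$, and $L_k=(\log k)^{-1/(n-2)}$ if $\alpha=1$. For $k\ge2$ define

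$$h_k=a_kL_k^{n-2},\qquad B_k=\frac{b_k}{L_k},\qquad\lambda_k=\frac{L_k/L_{k+1}-1}{h_k},\qquad\theta_k=\frac{a_k}{b_k^2L_k^n}.$$

Then $h_k\downarrow0$ and $t_k:=\sum_{2\le i<k}h_i\to\infty$. Moreover $B_k\to B$ and $\lambda_k\to\lambda$, where

$$B=\begin{cases}b&\rho=\rho_2,\\0&\rho<\rho_2,\end{cases}\qquad\lambda=\begin{cases}1/((n-2)a)&\alpha=1,\\\rho/a&\alpha<1,\ \rho=\rho_1,\\0&\rho<\rho_1.\end{cases}$$

If $\rho=\rho_3$, then $\theta_k=a/b^2$. If $\rho<\rho_3$, then $\theta_k=O(k^{-\delta})$ for some $\delta>0$, and $(B,\lambda)\ne(0,0)$.

The *effective potential* is the polynomial

$$U(u)=\mathrm E\,\Phi(u+B\eta)-\frac\lambda2\|u\|^2,\qquad u\in N.\tag{4}$$

The expectation is over all $d$ directions, including those outside $N$.

## 3. CONVERGENCE AND NONCONVERGENCE

We first remove the truncations. Choose a smooth compactly supported function equal to $f$ within distance 2 of $\bar x$. A *free trajectory* is a solution of $x_{k+1}=x_k-a_ky_{k+1}$ for this function, started at a deterministic time from a deterministic point.

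**Lemma 1.** Assume A1 and A2.

1) Given $\mathscr F_k$, the law of $x_k-a_ky_{k+1}$ is equivalent to Lebesgue measure, both for (2) and for free trajectories.

2) Almost surely on $\{x_k\to\bar x\}$, algorithm (2) obeys the free recursion from some index on.

3) For every large $m$ and every nonempty open subset $O$ of the unit ball about $\bar x$, with positive probability $x_m\in O$ and $M_{\sigma_m}>\|\bar x\|+1$.

*Proof.* Given also $\eta_k$, the point in 1) has a positive density on the line $x_k+\mathbb R\eta_k$. The direction of this line is uniform, so 1) follows in polar coordinates.

By the Borel–Cantelli lemma, $b_k\eta_k\to0$ and $(a_k/b_k)\|\eta_k\|(1+|\epsilon_{k+1}|)\to0$ a.s. On $\{x_k\to\bar x\}$ the points $x_k-a_ky_{k+1}$ are therefore bounded, so there are finitely many truncations. This gives 2).

By 1), with positive probability the first $m-2$ steps are all truncated and the next one lands in $O$. This gives 3). ∎

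By 2), almost sure statements about the tails of free trajectories converging to $\bar x$ carry over to (2). Until Theorem 1 we work with free trajectories, write $f$ for the modified function, take $\bar x=0$, and put $\Gamma=\{x_k\to0\}$.

Gaussian integration by parts gives $\mathrm E[\eta D_k(x,\eta)]=b_k\nabla f_{b_k}(x)$. Hence

$$x_{k+1}=x_k-a_k\nabla f_{b_k}(x_k)+\frac{a_k}{b_k}(\xi_{k+1}-\eta_k\epsilon_{k+1}),$$

where $\xi_{k+1}$ is a martingale difference with $\|\xi_{k+1}\|\le Cb_k(1+\|\eta_k\|^2)$. Taylor's formula gives

$$\begin{aligned}\nabla f_\beta(x)&=Hx+\nabla\Phi_\beta(x)+O((\|x\|+\beta)^n),\\\nabla^2f_\beta(x)&=H+\nabla^2\Phi_\beta(x)+O((\|x\|+\beta)^{n-1}).\end{aligned}\tag{5}$$

Set $X_k=x_k/L_k$ and $\tilde a_k=a_k(1+\lambda_kh_k)$. Since $\Phi_\beta(x)$ is homogeneous in $(x,\beta)$,

$$X_{k+1}=X_k-\tilde a_kHX_k-h_k\big(\nabla\Phi_B(X_k)-\lambda X_k+r_k\big)+e_{k+1},\tag{6}$$

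where

$$\|r_k\|\le C\big(\|x_k\|+L_k+|B_k-B|+|\lambda_k-\lambda|\big)(1+\|X_k\|)^{n-1},$$

$$e_{k+1}=\frac{a_k(\xi_{k+1}-\eta_k\epsilon_{k+1})}{b_kL_{k+1}},\qquad\mathrm E\|e_{k+1}\|^p\le C_p(h_k\theta_k)^{p/2}\quad(p\ge2).\tag{7}$$

Let $\Pi$ be the orthogonal projection onto $N$, and write $u_k=\Pi X_k$ and $v_k=X_k-u_k$. Then

$$u_{k+1}=u_k-h_k\big(\nabla U(u_k)+r'_k\big)+\Pi e_{k+1},\tag{8}$$

with $\|r'_k\|\le\|r_k\|+C\|v_k\|(1+\|X_k\|)^{n-2}$. Finally, let

$$W_k(S)=\max\Big\{\Big\|\sum_{i=k}^{j-1}\Pi e_{i+1}\Big\|:j\ge k,\ t_j-t_k\le S\Big\}.$$

We use the following limit set theorem (Benaïm, 1999, Proposition 4.1, Theorem 5.7 and Proposition 6.4). It applies because a polynomial has finitely many critical values.

**(L)** If a bounded sequence satisfies (8), with $r'_k\to0$ and $W_k(S)\to0$ for every $S$, then its limit set is connected and consists of critical points of $U$.

Five further lemmas are needed. Conditions A1–A3 are in force.

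**Lemma 2.** Let $g_k>0$ with $\sum g_k=\infty$, and let $\delta>0$. Let $\zeta_{k+1}$ be martingale differences with $\mathrm E\|\zeta_{k+1}\|^p\le C_p(g_kk^{-\delta})^{p/2}$ for all $p\ge2$. Let $w_k$ be the maximum of $\|\sum_{i=k}^{j-1}\zeta_{i+1}\|$ over all $j$ with $\sum_{i=k}^{j-1}g_i\le S$. Then

$$\mathrm P\{\sup_{k\ge m}w_k>\varepsilon\}\le C/m,$$

where $C$ depends only on $\varepsilon,S,\delta$ and the $C_p$. In particular $w_k\to0$ a.s.

*Proof.* The Burkholder and Minkowski inequalities give $\mathrm Ew_k^p\le Ck^{-\delta p/2}$. Take $p\ge4/\delta$, apply Markov's inequality, and sum over $k\ge m$. ∎

**Lemma 3.** 1) Almost surely on $\Gamma$, $\|v_k\|=o(1+\|u_k\|)$, and consequently

$$r'_k=o\big((1+\|u_k\|)^{n-1}\big).\tag{9}$$

2) Fix $K$, and start at time $m$ with $\|v_m\|\le L_m^{1/4}$. With probability tending to one as $m\to\infty$, uniformly in the starting point, $\|v_k\|\le2L_k^{1/4}$ up to and including the first index at which $\|X_k\|>K$.

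*Proof.* We have $h_k\theta_kL_k^{-1/2}\le Ca_kL_k^{1/2}\theta_k$, and $L_k^{1/2}\theta_k$ decays polynomially in every case. So Lemma 2 applies with $g_k=a_k$ both to $e_{k+1}$ and to $e_{k+1}/L_{k+1}^{1/4}$.

1) On $\Gamma$,

$$h_k(1+\|X_k\|)^{n-2}=a_k(L_k+\|x_k\|)^{n-2}=o(a_k).\tag{10}$$

Thus (6) takes the form

$$X_{k+1}=(I-a_kH)X_k+o(a_k)(1+\|X_k\|)+e_{k+1}.\tag{11}$$

Let $k'$ be the first index with $\sum_{i=k}^{k'-1}a_i\ge1$. By Gronwall's inequality, uniformly for $k\le j\le k'$,

$$X_j=\prod_{i=k}^{j-1}(I-a_iH)X_k+o(1)(1+\|X_k\|).\tag{12}$$

The product is the identity on $N$. On $N^\perp$ its norm is at most one, and at most a constant $\kappa_0<1$ when $j=k'$.

Consider $V_k=\|v_k\|/(1+\|u_k\|)$ along $k,k',k'',\dots$, starting from a large $k$. While $V>1$, the norm of $v$ exceeds one and decreases geometrically. So an index with $V\le1$ is reached. From then on (12) gives $V_{k'}\le\kappa_0V_k+o(1)$. Hence $V\to0$ along these indices, and by (12) along all indices.

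2) While $\|X_k\|\le K$, the sequence $v_k/L_k^{1/4}$ satisfies (11) on $N^\perp$, because $h_k/L_k^{1/4}=o(a_k)$. Here the $o(a_k)$ bound is deterministic, and the noise is the projection of $e_{k+1}/L_{k+1}^{1/4}$. By Lemma 2, with probability tending to one the $o(1)$ in (12) is as small as we wish for all $k\ge m$. The norm of $v_k/L_k^{1/4}$ is then at most 1 at the indices $m,m',\dots$, and at most 2 between them. ∎

The next lemma controls the rescaled iterate far from the origin, although $U$ is unbounded below.

**Lemma 4.** There are constants $R,S,c_0>0$ such that the following holds almost surely on $\Gamma$, for all large $k$. If $\|u_k\|>R$ and $W_k(S)\le1$, then there is $j>k$ with

$$\|u_j\|\le R,\qquad Q(u_j)\le Q(u_k)-c_0\max_{k\le i\le j}\|u_i\|^n.\tag{13}$$

*Proof.* By A3, $\|\nabla Q(u)\|\ge c_1\|u\|^{n-1}$ for some $c_1>0$. Also $\nabla U(u)=\nabla Q(u)+O(1+\|u\|^{n-2})$. Let $\tau\in(0,\frac12)$ be small and put $R=\tau^{-2}$. The implied constants below do not depend on $\tau$.

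Let $i$ be a large index with $\mu=\|u_i\|>R$, and let $i'$ be the first index with $s:=t_{i'}-t_i\ge\tau\mu^{2-n}$. By (10), $s\le2\tau\mu^{2-n}\le1$. We take $i$ so large that the $o(1)$ factor in (9) is at most $\tau$ from $i$ on.

Suppose that the partial sums of the noise between $i$ and $i'$ have norm at most 2, which is at most $2\tau^2\mu$. Induction in (8) gives $\|u_l-u_i\|\le C\tau\mu\le\mu/2$ for $i\le l\le i'$. Substituting this back into (8),

$$u_{i'}=u_i-s\nabla Q(u_i)+O(\tau^2\mu).$$

Therefore, for $\tau$ small enough,

$$Q(u_{i'})=Q(u_i)-s\|\nabla Q(u_i)\|^2+O(\tau^2\mu^n)\le Q(u_i)-\tfrac12c_1^2\tau\mu^n.\tag{14}$$

Both values of $Q$ are $O(\mu^n)$. It follows that, for a constant $C_1$,

$$s\le C_1\int_{Q(u_{i'})}^{Q(u_i)}(1+|z|)^{2/n-2}\,\mathrm dz.$$

Put $S=1+C_1\int_{\mathbb R}(1+|z|)^{2/n-2}\,\mathrm dz$, which is finite since $n\ge3$.

Starting from $i=k$, repeat the step $i\mapsto i'$ as long as $\|u_i\|>R$. The intervals of integration do not overlap, so the completed windows have total length at most $S-1$. Hence $W_k(S)\le1$ supplies the noise bound for the next window. Since $t_i\to\infty$, the procedure stops, at an index $j$ with $\|u_j\|\le R$. Summing (14) gives (13). ∎

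The remainder in (8) may be much larger than the noise, so the usual theorems on unstable equilibria do not apply to it. We use instead two trajectories driven by the same noise, an idea employed for strict saddles by Jin et al. (2017).

**Lemma 5.** If $\nabla^2U(u^*)$ has a negative eigenvalue, then $\mathrm P\{X_k\to u^*\}=0$.

*Proof.* Let $N_-\subset N$ be spanned by the eigenvectors of $\nabla^2U(u^*)$ with negative eigenvalues. Let these eigenvalues be at most $-\kappa<0$. Run two free trajectories with the same $\{\eta_k,\epsilon_{k+1}\}$ from points $x\ne x'$ at time $m$, where $x'-x\in N_-$. Put $z_k=X'_k-X_k$. Then

$$z_{k+1}=(1+\lambda_kh_k)(I-a_kJ_{k+1})z_k,$$

$$J_{k+1}=\frac{\eta_k}{b_k}\int_0^1\nabla_xD_k\big(x_k+s(x'_k-x_k),\eta_k\big)^T\mathrm ds.$$

We have $\|J_{k+1}\|\le C\|\eta_k\|^2$, and $\mathrm E[J_{k+1}|\mathscr F_k]$ is the average of $\nabla^2f_{b_k}$ on the segment $[x_k,x_k']$. Thus

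$$z_{k+1}=z_k-h_kG_kz_k+a_kZ_{k+1}z_k,$$

where $G_k$ is symmetric, $\|h_kG_k\|\le Ca_k$, and $Z_{k+1}$ is a martingale difference of norm at most $C(1+\|\eta_k\|^2)$.

Let $G=\nabla^2\Phi_B(u^*)-\lambda I$, whose compression to $N$ is $\nabla^2U(u^*)$. Given $\varepsilon>0$, by (5) there is a ball $\mathcal B$ about $u^*$ such that, for large $k$ and $X_k,X'_k\in\mathcal B$,

$$\|G_k-K_kH-G\|\le\varepsilon,\qquad K_k=\tilde a_k/h_k\to\infty.\tag{15}$$

Write $z/\|z\|=p+w$ with $p\in N_-$ and $w\perp N_-$, and let $w^\perp=(I-\Pi)w$. Define

$$\psi(z)=\|p\|^2,\qquad\phi(z)=\log(\|p\|\|z\|).$$

By (15), with $c_2,C_2>0$ depending only on $H$ and $G$,

$$p^TG_kp\le-\kappa\psi+\varepsilon,\qquad|p^TG_kw|\le C_2\|w^\perp\|+\varepsilon,$$

$$w^TG_kw\ge c_2K_k\|w^\perp\|^2-C_2\|w^\perp\|-\varepsilon.$$

Let a dot denote differentiation along $-G_kz$. For large $k$ we have $\frac12c_2K_ks^2-2C_2s\ge-\varepsilon$ for all $s$. So, where $\psi\ge\frac12$,

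$$\dot\psi=2\big[-(1-\psi)p^TG_kp+(2\psi-1)p^TG_kw+\psi\,w^TG_kw\big]\ge\kappa(1-\psi)-8\varepsilon,$$

$$\dot\phi=-p^TG_k(p+w)/\psi\ge\kappa-4\varepsilon-2C_2\sqrt{1-\psi}.$$

Choose $\omega\in(0,\frac18)$ with $4C_2\sqrt\omega\le\kappa/4$, and take $\varepsilon=\kappa\omega/8$. Then $\dot\phi\ge\kappa/2$ where $\psi\ge1-4\omega$, and $\dot\psi\ge0$ where $1-4\omega\le\psi\le1-\omega$.

Let $T$ be the first index $k\ge m$ at which one of $X_k,X_k'$ is outside $\mathcal B$, or $z_k=0$, or $\psi(z_k)<1-4\omega$. For $k<T$, provided $a_k(1+\|\eta_k\|^2)$ is small, Taylor's formula gives

$$\psi(z_{k+1})-\psi(z_k)=h_k\dot\psi+a_k\nabla\psi(z_k)^TZ_{k+1}z_k+O\big(a_k^2(1+\|\eta_k\|^4)\big).$$

The same formula holds for $\phi$. The middle term is a martingale difference of variance $O(a_k^2)$, and $\sum a_k^2<\infty$. By the Doob and Markov inequalities, for large $m$ the following hold with probability at least $\frac12$, uniformly in $x,x'$:

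- both expansions are valid and $z_{k+1}\neq0$ for all $m\le k<T$;
- each of these steps changes $\psi$ by less than $\omega$;
- the last two terms, summed over any range of these steps, have absolute value less than $\omega$.

On this event $\psi(z_k)\ge1-3\omega$ for all $k\le T$. Indeed, $\psi(z_m)=1$, and after the last visit to $\{\psi>1-\omega\}$ the drift is nonnegative. If $T=\infty$, then $\phi(z_k)\ge\phi(z_m)+\kappa(t_k-t_m)/2-\omega\to\infty$, which is impossible inside $\mathcal B$. So one of the two trajectories leaves $\mathcal B$.

Let $\pi_m(x)$ be the probability that $X_k\in\mathcal B$ for all $k\ge m$, given $x_m=x$. We have shown that $\pi_m(x)+\pi_m(x')\le\frac32$. Thus $\{\pi_m>\frac34\}$ meets each line parallel to a fixed nonzero vector of $N_-$ at most once, and is Lebesgue null. By Lemma 1, $\pi_m(x_m)\le\frac34$ a.s. for all large $m$. But Lévy's zero–one law gives $\pi_m(x_m)\to1$ a.s. on each event $\{X_k\in\mathcal B\text{ for all }k\ge m_0\}$. These events are therefore null. ∎

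**Remark 1.** The same proof shows, under A1 and A2, that the algorithm almost surely does not converge to a given point $\bar x$ at which $\nabla^2f$ has a negative eigenvalue. Take $L_k=1$, $h_k=a_k$, $\lambda_k=0$, $N=\mathbb R^d$ and $G=\nabla^2f(\bar x)$. Then (15) holds without the term $K_kH$.

**Lemma 6.** Let $\rho<\rho_3$, and suppose that either

(a) $u^*$ is a strict local minimizer of $U$; or

(b) $\dim N=1$, $\rho_1=\rho_2$, $U'\ge0$ and $U'(u^*)=0$.

Put $K=\|u^*\|+3$. For each large $m$ there is a nonempty open set of starting points from which $\sup_{k\ge m}\|X_k\|\le K$, with probability tending to one uniformly as $m\to\infty$. In case (a) we may require in addition that $X_k\to u^*$.

*Proof.* Start with $\|v_m\|<L_m^{1/4}$ and work on the event of Lemma 3, part 2). As long as $\|X_k\|\le K$,

$$\|r'_k\|\le C\big(L_k^{1/4}+|B_k-B|+|\lambda_k-\lambda|\big).\tag{16}$$

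(a) Since $U$ has finitely many critical values, $u^*$ is an isolated critical point. It is therefore asymptotically stable for $\dot u=-\nabla U(u)$. Choose $R_0\le1$ so that there is no other critical point within $2R_0$ of $u^*$. Then choose $R_1<R_0$ and $S_1$ so that solutions starting within $R_1$ of $u^*$ stay within $R_0$ of it, and are within $R_1/2$ of it after time $S_1$.

Let $\|u_m-u^*\|<R_1$. By Lemma 2 with $g_k=h_k$, $\sup_{k\ge m}W_k(S_1+1)$ is as small as we wish with probability tending to one. Consider a window of length between $S_1$ and $S_1+1$ which begins within $R_1$ of $u^*$. By (16) and Gronwall's inequality, $u_k$ follows the solution to within $R_1/2$ on this window, and so ends within $R_1$ of $u^*$. By induction, $\|u_k-u^*\|\le2R_0$ and $\|X_k\|\le K$ for all $k$. Now $v_k\to0$, and (L) gives $u_k\to u^*$.

(b) Here $h_k=a/k$, $B_k=B$ and $\lambda_k-\lambda=O(1/k)$. Write $s_k=u_k-u^*$ and $\zeta_{k+1}=\Pi e_{k+1}-h_kr'_k$. For a small $\delta\in(0,\frac12)$ we have $\sum k^{4\delta}h_k\theta_k<\infty$, and the right side of (16) is summable against $k^{2\delta}h_k$. By Doob's inequality and summation by parts, with probability tending to one,

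$$\Big|\sum_{i=k}^{j-1}\zeta_{i+1}\Big|\le k^{-2\delta}$$

for all $m\le k<j$ up to the first exit from $\{\|X\|\le K\}$.

Start with $\frac14<s_m<\frac12$. We claim that $k^{-\delta}\le s_k\le1$ up to that exit, so that no exit occurs. The upper bound follows from $U'\ge0$. Suppose that $j$ is the first index with $s_j<j^{-\delta}$, and let $k<j$ be the last index with $s_k\ge2k^{-\delta}$. Since $U'(u^*+s)\le Cs^2$ on $[0,1]$,

$$s_j\ge2k^{-\delta}-\frac Ck-C\sum_{i>k}i^{-1-2\delta}-k^{-2\delta}>k^{-\delta}$$

when $m$ is large. This is a contradiction. ∎

We return to algorithm (2) and state the main result.

**Theorem 1.** Assume A1–A3. Let $\{x_k\}$ be given by (1)–(2), with either difference and any $x_1$, $x^*$ and $\{M_j\}$.

1) If $\rho_3\le\min(\rho_1,\rho_2)$, then $\mathrm P\{x_k\to\bar x\}=0$.

2) If $\rho_3>\min(\rho_1,\rho_2)$ and $u^*$ is a strict local minimizer of $U$, then $(x_k-\bar x)/L_k\to u^*$ with positive probability. Also $\mathrm P\{x_k\to\bar x\}>0$ in case (b) of Lemma 6.

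3) If $\rho_3>\min(\rho_1,\rho_2)$ and $U$ has finitely many critical points, then almost surely on $\{x_k\to\bar x\}$ the sequence $(x_k-\bar x)/L_k$ converges to a critical point of $U$ at which $\nabla^2U\succeq0$.

In particular, if all critical points of $U$ are nondegenerate, then

$$\mathrm P\{x_k\to\bar x\}>0\iff\rho_3>\min(\rho_1,\rho_2)\ \text{ and }\ U\text{ has a local minimum.}$$

*Proof.* By Lemma 1 it suffices to prove 1) and 3) for free trajectories.

1) Here $\theta_k=\theta$ is constant. Take $R$ and $S$ from Lemma 4. For a continuous path $w:[0,S+1]\to N$ with $w(0)=0$, let $E_k(w)$ be the event that

$$\Big\|\sum_{i=k}^{j-1}\Pi e_{i+1}-w(t_j-t_k)\Big\|\le\frac12\quad\text{whenever }0\le t_j-t_k\le S+1.$$

By Doob's inequality, the largest contribution of the $\xi_{i+1}$ to these sums has conditional second moment $O(b_k^2)$. The remaining summands are centered and independent, both of each other and of $\mathscr F_k$. They have covariance $(1+o(1))h_i\theta\,\mathrm E[\epsilon_2^2]\,I$ on $N$ and fourth moments $O(h_i^2)$. By the invariance principle, their sums converge in law to a nondegenerate Brownian motion on $N$. Wiener measure has full support, so $\mathrm P\{E_k(w)|\mathscr F_k\}\ge p_w$ for some constant $p_w>0$ and all large $k$.

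Consequently, for any events $A_k\in\mathscr F_k$,

$$\{A_k\text{ i.o.}\}\subset\{A_k\cap E_k(w)\text{ i.o.}\}\quad\text{a.s.}\tag{17}$$

Indeed, for large $k\ge m$, the conditional probability of $\bigcup_{j\ge m}A_j\cap E_j(w)$ given $\mathscr F_k$ is at least $p_w$ on $A_k$, and it converges to the indicator of that union.

Apply (17) first with $w=0$ and $A_k$ the sure event. By Lemma 4, $\|u_k\|\le R$ infinitely often, a.s. on $\Gamma$.

Since $Q$ is homogeneous and takes a negative value, there is $\hat u\in N$ such that

$$Q(u)<\min_{\|u'\|\le R}Q(u')\quad\text{whenever }\|u-\hat u\|\le R+2.\tag{18}$$

Choose $\tau\in(0,\frac12)$ with $2\tau(1+\|\nabla U(u)\|)\le1$ for $\|u\|\le\|\hat u\|+R+2$. Apply (17) again, with $A_k=\{\|u_k\|\le R\}$ and $w(t)=\hat u\min(t/\tau,1)$.

On $\Gamma$, take a large $k$ for which $A_k\cap E_k(w)$ occurs, and let $l$ be the first index with $t_l-t_k\ge\tau$. By (9) and induction, the accumulated drift in (8) between $k$ and $l$ has norm at most one. Hence $\|u_l-\hat u\|\le R+2$, and $\|u_l\|>R$ by (18). Also $W_l(S)\le1$, because $w$ is constant after time $\tau$. Lemma 4 now gives $j$ with $\|u_j\|\le R$ and $Q(u_j)<Q(u_l)$, contradicting (18). Thus $\mathrm P(\Gamma)=0$.

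2) By Lemma 1, part 3), for large $m$ the algorithm has positive probability of being in the open set of Lemma 6 at time $m$, with $M_{\sigma_m}>\|\bar x\|+1$. With conditional probability close to one, the conclusion of Lemma 6 holds and $b_k\|\eta_k\|\le1$ for all $k\ge m$. On this event the algorithm coincides with the free trajectory.

3) By Lemma 2, $W_k(S)\to0$ a.s. for every $S$. On $\Gamma$, every late excursion of $u_k$ from the ball of radius $R$ begins in the ball of radius $R+1$. By Lemma 4 it ends, and during it

$$c_0\|u_i\|^n\le2\max_{\|u\|\le R+1}|Q(u)|.$$

So $\{u_k\}$ is bounded, and Lemma 3 gives $v_k\to0$ and $r'_k\to0$. By (L), $X_k$ converges to a critical point of $U$. Lemma 5 excludes those with a negative Hessian eigenvalue.

The final assertion follows because a polynomial whose critical points are all nondegenerate has finitely many of them. ∎

The simplest degenerate saddle is a *fold*, for which $n=3$ and $\dim N=1$. Choose a unit vector $\nu\in N$ and put

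$$c=\tfrac12\partial_\nu^3f(\bar x),\qquad q=\tfrac12\partial_\nu\Delta f(\bar x),$$

with $\nu$ oriented so that $c>0$.

**Corollary 1.** Assume A1 and A2. Let $\bar x$ be a fold, and suppose that $q\ne0$ if $\alpha+\gamma<1$. Then trapping is determined as follows.

| Regime | $\mathrm P\{x_k\to\bar x\}>0$ if and only if |
|---|---|
| $\alpha+\gamma>1$ | $4\alpha>3+2\gamma$ |
| $\alpha+\gamma=1$ | $\gamma<1/6$ and $4cq\,a^2b^2\le\gamma^2$ |
| $\alpha+\gamma<1$ | $\alpha>5\gamma$ and $q<0$ |

*Proof.* Since $\Phi_B=\Phi+\frac12B^2\Delta\Phi$, we have $U'(u)=cu^2-\lambda u+qB^2$. The three rows correspond to $\rho_1<\rho_2$, $\rho_1=\rho_2$ and $\rho_1>\rho_2$. In each row, the first condition says that $\rho_3>\min(\rho_1,\rho_2)$.

When it holds, Theorem 1 gives positive probability if $U'$ has two real zeros, and probability zero if it has none. A double zero occurs only in the middle row, where case (b) of Lemma 6 applies. ∎

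**Remark 2.** If $d=1$, then $q=c>0$, and smoothing only helps the iterate through the fold. If $d\ge2$, then $q$ can be negative. This is the creation of critical points by Gaussian blurring described by Damon (1995). The last row says that the algorithm can follow the created minimum all the way into the saddle. The constant in the middle row is Kneser's classical oscillation constant $1/4$, for the Riccati equation $\dot z=-cz^2-q(ab/\gamma t)^2$.

**Corollary 2.** Assume A1 and A2. Let $d=1$ and $f'(\bar x+x)=cx^{n-1}+O(|x|^n)$ with $n\ge3$ and $c\ne0$, and suppose that $\bar x$ is not a local minimizer. Put $\kappa_n=\min_{s>0}s^{-1}\mathrm E(s+\eta)^{n-1}$ for odd $n$. Then $\mathrm P\{x_k\to\bar x\}>0$ if and only if $n$ is odd, $\rho_1<\rho_3$, and

$$\rho_1<\rho_2,\qquad\text{or}\qquad\rho_1=\rho_2\ \text{ and }\ \kappa_n|c|\,ab^{n-2}\le\gamma.$$

*Proof.* By Theorem 1 we may assume $\rho<\rho_3$. We have $U'(u)=c\,\mathrm E(u+B\eta)^{n-1}-\lambda u$. If $n$ is even, then $c<0$ and $U''<0$, so the probability is zero.

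If $n$ is odd, orient the line so that $c>0$. For $\rho_1<\rho_2$ we have $B=0<\lambda$, and $U$ has a strict local minimum. For $\rho_1>\rho_2$ we have $\lambda=0<B$, and $U'>0$.

For $\rho_1=\rho_2$, the substitution $u=bs$ shows that $U'$ has a zero exactly when the stated inequality holds. Strict inequality gives a strict local minimum, and equality gives case (b) of Lemma 6. ∎

Let $\mathcal C_d$ be the class of smooth coercive functions on $\mathbb R^d$ with finitely many critical points, each of which is a local minimizer, or has a negative Hessian eigenvalue, or satisfies A3 with $n=3$.

**Theorem 2.** Assume A1 and A2. For every $f\in\mathcal C_d$, $x_k$ converges almost surely to a critical point. If $d\ge2$, the limit is almost surely a local minimizer for every $f\in\mathcal C_d$ if and only if

$$\alpha\le5\gamma\qquad\text{and}\qquad4\alpha\le3+2\gamma.\tag{19}$$

*Proof.* We use the following case of Theorem 2.2.1 of Chen (2002). Let $f$ be $C^1$ and coercive with finitely many critical points, and let $a_k\to0$ and $\sum a_k=\infty$. Suppose that, for every $K$, the error $(y_{k+1}-\nabla f(x_k))\mathbb 1_{\{\|x_k\|\le K\}}$ is the sum of a sequence tending to zero and a sequence $\zeta_{k+1}$ with $\sum a_k\zeta_{k+1}$ convergent. Then (2) converges to a critical point.

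To check the hypothesis, replace $f$ by a smooth compactly supported function equal to it on $\{\|x\|\le K+1\}$. Almost surely this changes finitely many of the errors. Each error is then $O(b_k)$ plus a martingale difference of variance $O(b_k^{-2})$. Since $\sum a_k^2/b_k^2<\infty$, the hypothesis holds a.s.

For $n=3$, (19) is the condition $\rho_3\le\min(\rho_1,\rho_2)$. Its sufficiency follows from Theorem 1 and Remark 1.

For necessity, consider

$$f(s,w)=\frac{s^3}{3}+\frac{s^4}{4}+\frac12\mathrm e^{-4s}\|w\|^2,\qquad(s,w)\in\mathbb R\times\mathbb R^{d-1}.$$

This function is coercive. Its critical points are the minimizer $(-1,0)$ and a fold at the origin, with $c=1$ and $q=3-2d<0$. If (19) fails, Corollary 1 shows that the fold is the limit with positive probability. ∎

**Remark 3.** Condition (19) is compatible with A1. It holds for $(\alpha,\gamma)=(0.8,0.2)$, and for $\gamma=1/6$ with $2/3<\alpha\le5/6$. It fails for the two standard simultaneous perturbation choices $(1,1/6)$ and $(0.602,0.101)$, see Spall (1998).

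## 4. EXAMPLES

The first example is $f(x)=(x^2-1)^3+1$, from Chen and Gao (2015). Its critical points are the minimizer $0$ and the folds $\pm1$, at which $c=q=24$. By Theorem 2 and Corollary 1, $x_k\to0$ almost surely if and only if

$$4\alpha\le3+2\gamma,\qquad\text{or}\qquad\alpha+\gamma<1,\qquad\text{or}\qquad\alpha+\gamma=1\text{ and }48ab>\gamma.$$

Their simulation uses Gaussian noise, $a_k=1/k$ and $b_k=k^{-0.2}$, which satisfies none of these conditions. From every initial point, each of $\pm1$ is then the limit with positive probability. Here $U'(u)=24u^2-u$, so by Theorem 1,

$$(|x_k|-1)\log k\to\frac1{24}\quad\text{a.s. on }\{x_k\not\to0\}.$$

Changing the step size to $a_k=k^{-0.8}$ makes the algorithm strongly consistent on this objective.

The second example is a trap caused entirely by smoothing. Let $d=2$ and

$$f(s,w)=12s^2w^2-s^4-w^4+O\big(\|(s,w)\|^5\big).$$

Condition A3 holds at the origin with $H=0$ and $n=4$. On the unit circle $\Phi=14s^2w^2-1$ is a Morse function whose local minima are negative. By Theorem 1.3 of Achour et al. (2025), the gradient flow converges to the origin only from a null set.

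Since $\Delta\Phi(u)=12\|u\|^2$, the effective potential is

$$U(u)=\Phi(u)+\tfrac12\mu\|u\|^2+\text{const},\qquad\mu=12B^2-\lambda.$$

For $\mu>0$ the origin is a strict local minimizer of $U$. For $\mu<0$ the critical points are the origin and the four points $s^2=w^2=-\mu/20$, and $\partial_s^2U<0$ at all five. Hence, off the line $\alpha+2\gamma=1$, the algorithm converges to the saddle with positive probability exactly when $\alpha+2\gamma<1$ and $\alpha>6\gamma$. One such choice is $(\alpha,\gamma)=(0.7,0.1)$.

## 5. CONCLUSION

Whether the SF algorithm can stop at a degenerate saddle satisfying A3 depends on the three exponents (3) and on the effective potential (4). The criterion is the same for one-sided and two-sided differences. It does not depend on the initial point, the truncation bounds or the noise variance. For cubic saddles it yields the exact tuning rule (19).

Some cases remain open when $d\ge2$. One is a leading form $Q$ with nonzero critical points. Another is an effective potential with degenerate critical points, such as a fold with $q=0$ when the smoothing scale dominates. An integral test for gain sequences that are not powers of $k$ would also be of interest.
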